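\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{The exponential hypercontractivity and the Gaussian Brascamp--Lieb inequality for random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\maketitle

\begin{abstract}
Hariya and Watanabe used the Bou\'e--Dupuis formula and Brownian scaling to derive the exponential hypercontractivity as an inequality for the martingale $\E[f(B_1)\mid\cF_t]$. We ask which random walks satisfy the same inequality with the same constant, and prove that the simple random walk on $\Z^d$ does so if and only if $d\le2$. In these dimensions, and whenever the step law is a weak limit of laws of Rademacher sums, we prove more: functions of sums of steps over arbitrary overlapping index sets satisfy the Brascamp--Lieb inequality with exactly the Gaussian exponents. For such functions, this replaces a largest row sum in Finner's inequality by a largest eigenvalue. For every finitely supported step law, the same holds with the exponents multiplied by a constant depending only on the smallest atom. For two-point laws, our constant is optimal within a factor of two. Applications are a sharp Hardy inequality for relative entropy and the sharp entropy contraction of the lazy Ehrenfest chain.
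\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion in $\R^d$ with natural filtration $\{\cF^B_t\}$. In \cite[Proposition~3.2]{hw}, Hariya and Watanabe wrote the exponential hypercontractivity of the Ornstein--Uhlenbeck semigroup in the form
\begin{equation}\label{hw}
t\log\E\left[\exp\left\{t^{-1}\E[f(B_1)\mid\cF^B_t]\right\}\right]\le\log\E\left[e^{f(B_1)}\right],\qquad 0<t\le1,
\end{equation}
and deduced it from the variational formula of Bou\'e and Dupuis \cite{bd}. By scaling, the two sides are values of the same control problem, except that on the left the drift sees only the slowed-down path $s\mapsto B_{ts}$. By Bakry and \'Emery \cite{be}, \eqref{hw} is equivalent to Nelson's hypercontractivity \cite{nel}.

Inequality \eqref{hw} makes sense for any process with stationary independent increments. This paper asks whether it can hold for a random walk, where there is no scaling and where a shift of the steps may have infinite entropy. For some walks it holds exactly, at all times. The reason is that a control can still be postponed from early steps to later ones. This property leads to a much larger family of sharp inequalities.

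Let $\xi_1,\xi_2,\dots$ be independent with a common law $\mu$ on $\R^d$. Set
\[
[n]=\{1,\dots,n\},\quad S_A=\sum_{i\in A}\xi_i,\quad S_n=S_{[n]},\quad \cF_m=\sigma(\xi_1,\dots,\xi_m).
\]
For integers $1\le m<n$ and $t=m/n$, the counterpart of \eqref{hw} is
\begin{equation}\label{ehc}
t\log\E\left[\exp\left\{t^{-1}\E[f(S_n)\mid\cF_m]\right\}\right]\le\log\E\left[e^{f(S_n)}\right],
\end{equation}
and that of Nelson's inequality is
\begin{equation}\label{nel}
\bigl\|\E[F(S_n)\mid\cF_m]\bigr\|_q\le\|F(S_n)\|_p,\qquad p-1=t(q-1)>0.
\end{equation}
We say that they hold if they are true for all bounded measurable $f$ and all measurable $F\ge0$, respectively.

By a \emph{block system} in $[n]$ we mean a nonempty family $\cP$ of disjoint nonempty subsets of $[n]$, called blocks. They need not cover $[n]$, and the main example is a single block. Write $S_\cP=(S_A)_{A\in\cP}$, and let $\Pi_\cP$ be the orthogonal projection of $\R^n$ onto the span of the indicators of the blocks. Thus $(\Pi_\cP x)_i$ is the mean of $x$ over the block containing $i$, and is $0$ if there is no such block.

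For $K\ge1$, we say that $\mu$ satisfies $\BL(K)$ if
\begin{equation}\label{bl}
\log\E\Bigl[\exp\sum_{j=1}^Nc_jf_j(S_{\cP_j})\Bigr]\le\sum_{j=1}^Nc_j\log\E\left[e^{f_j(S_{\cP_j})}\right]
\end{equation}
for all $n$ and $N$, all bounded measurable $f_j$, and all block systems $\cP_j$ in $[n]$ and numbers $c_j>0$ such that, as quadratic forms,
\begin{equation}\label{spec}
K\sum_{j=1}^Nc_j\Pi_{\cP_j}\le I.
\end{equation}
By monotone approximation, \eqref{bl} is equivalent to
\begin{equation}\label{blp}
\E\Bigl[\prod_jF_j(S_{\cP_j})\Bigr]\le\prod_j\|F_j(S_{\cP_j})\|_{1/c_j},\qquad F_j\ge0.
\end{equation}
For Gaussian $\mu$, $\BL(1)$ is a case of the geometric Brascamp--Lieb inequality; see \cite[Theorem~3]{cdp}, and \cite{leh} for a proof of that inequality by drifts.

Finally, let $\cR$ be the weak closure of the set of laws of the Rademacher sums $v_0+\ve_1v_1+\dots+\ve_lv_l$, where $v_0,\dots,v_l\in\R^d$ and the $\ve_i$ are independent fair signs. It contains the uniform laws on intervals and parallelepipeds, the symmetric Bernoulli convolutions and the Gaussian laws. Our main result is the following.

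\begin{thm}\label{t1}
For any step law $\mu$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\|\E[F(S_2)\mid\cF_1]\|_{2p-1}\le\|F(S_2)\|_p$ for all $p>1$ and measurable $F\ge0$;
\item[\rm(ii)] \eqref{nel} holds for all $m<n$ and $p>1$;
\item[\rm(iii)] $\mu$ satisfies $\BL(1)$.
\end{itemize}
These conditions imply \eqref{ehc} for all $m<n$, and every $\mu\in\cR$ satisfies them.
\end{thm}

In the other direction, a single instance of either inequality restricts the step law.

\begin{thm}\label{t2}
Suppose that \eqref{ehc} holds for one pair $m<n$, or that \eqref{nel} holds for one pair $m<n$ and one $p>1$. Then $\mu$ has moments of all orders. For each $\theta\in\R^d$, the variable $\langle\theta,\xi_1\rangle$ either is Gaussian (possibly constant), or has zero third cumulant and strictly negative fourth cumulant.
\end{thm}

For finitely supported laws, at most a constant factor is lost. For $0<\alpha<1$, put
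\[
k(\alpha)=\frac{1-2\alpha}{2\alpha(1-\alpha)L}=\frac{\sinh L}{L},\qquad L=\log\frac{1-\alpha}{\alpha},
\]
with $k(1/2)=1$.

\begin{thm}\label{t3}
If $\mu$ is finitely supported and its smallest atom has mass $\alpha\le1/2$, then $\mu$ satisfies $\BL(2k(\alpha))$. If moreover $\mu$ has exactly two atoms, then $\BL(K)$ requires $K\ge k(\alpha)$.
\end{thm}

\begin{cor}\label{c1}
{\rm(1)} For $d\le2$, the simple random walk on $\Z^d$ satisfies \eqref{ehc}, \eqref{nel} and $\BL(1)$. For $d\ge3$, \eqref{ehc} and \eqref{nel} fail for every $m<n$ and $p>1$, and the best constant in $\BL(K)$ satisfies
\[
\frac{d}{2\log(2d)}\le K\le\frac{2d-1}{\log(2d-1)}.
\]
{\rm(2)} If \eqref{hw} holds for a L\'evy process in place of $B$, for one rational $t\in(0,1)$ and all bounded measurable $f$, then the process is Gaussian.
\end{cor}

The next remark discusses sharpness and earlier work.

\begin{rem}\label{r1}
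(1) If $\mu$ has finite variance and is not a point mass, then \eqref{bl} forces $\Sigma:=\sum_jc_j\Pi_{\cP_j}\le I$. Indeed, expanding at $f_j=0$ gives $\Var(\sum_jc_jf_j)\le\sum_jc_j\Var(f_j)$, which extends to square-integrable $f_j$. Choose $\theta$ with $\langle\theta,\xi_1\rangle$ nonconstant and take $f_j=\sum_i(\Pi_{\cP_j}x)_i\langle\theta,\xi_i\rangle$. This gives $|\Sigma x|^2\le\langle x,\Sigma x\rangle$ for all $x$. Hence Theorem~\ref{t1} determines all admissible exponents for nonconstant steps with law in $\cR$.

\noindent(2) Finner's inequality \cite{fin}, the functional form of Shearer's lemma, gives \eqref{blp} for every $\mu$ when the row sums of $\Sigma$ are at most $1$. Condition \eqref{spec} concerns instead the largest eigenvalue of $\Sigma$, which may be far smaller. For functions of $S_2,S_4,\dots,S_{2^N}$ with equal weights $c$, Finner's condition is $c\le1/N$, while $\BL(1)$ allows $c=3-2\sqrt2$ for every $N$. Taking basis vectors as steps, one sees that Theorem~\ref{t3} covers all symmetric functions of overlapping samples from a finite alphabet.

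\noindent(3) Dembo, Kagan and Shepp \cite{dks} showed that the maximal correlation of $S_m$ and $S_n$ is $\sqrt{m/n}$ for nonconstant real steps of finite variance. Kamath and Nair \cite{kn} showed that the passage from $S_n$ back to $S_m$ always contracts relative entropy by the factor $m/n$. Inequality \eqref{ehc} is dual to the contraction in the forward direction, and Theorem~\ref{t2} shows that this one depends on $\mu$.

\noindent(4) For fair signs, $(\xi_1,S_2)$ is the binary erasure channel with erasure probability $1/2$. In this case condition (i) is due to Nair and Wang \cite{nw}; we include a short proof. To our knowledge, the passage from two steps to (ii) and (iii) is new.

\noindent(5) Signed sums cannot be allowed in Theorem~\ref{t1}. The vectors $(1,1)$ and $(1,-1)$ are orthogonal, but the events $\{\ve_1+\ve_2=2\}$ and $\{\ve_1-\ve_2=0\}$ are positively correlated.

\noindent(6) We do not have an explicit description of all laws satisfying (i), and we do not know whether \eqref{ehc} for all $m<n$ implies (i).
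\end{rem}

Theorems~\ref{t1}, \ref{t2} and \ref{t3} are proven in Sections~\ref{s2}, \ref{s3} and \ref{s4}, respectively, and Corollary~\ref{c1} at the end of Section~\ref{s4}. Section~\ref{s5} contains two applications to relative entropy.

Throughout, $\|\cdot\|_p$ is the $L^p$-norm under the relevant probability measure. The relative entropy is $H(\nu\mid\lambda)=\int\log(d\nu/d\lambda)\,d\nu$ if $\nu\ll\lambda$, and $+\infty$ otherwise. We write $\mu^n$ for the product measure and $\mu^{*n}$ for the law of $S_n$.

\section{Proof of Theorem~\ref{t1}}\label{s2}

We use two standard formulas for probability measures on a Euclidean space \cite[Section~1.4]{de}:
\begin{equation}\label{gibbs}
\begin{split}
\log\int e^g\,d\lambda&=\sup_\nu\Bigl\{\int g\,d\nu-H(\nu\mid\lambda)\Bigr\},\\
H(\nu\mid\lambda)&=\sup_g\Bigl\{\int g\,d\nu-\log\int e^g\,d\lambda\Bigr\}.
\end{split}
\end{equation}
Here $g$ is bounded and measurable, and the first supremum is attained when $d\nu$ is proportional to $e^gd\lambda$.

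For a bounded measurable function $G(z_1,\dots,z_n)$ on $(\R^d)^n$, a set $A\subset[n]$ and $p>0$, define
\[
M^A_pG=\frac1p\log\int e^{pG}\prod_{i\in A}\mu(dz_i),\qquad M^A_0G=\int G\prod_{i\in A}\mu(dz_i).
\]
We abbreviate $M^{\{i\}}_p$ to $M^i_p$. These operators preserve order and are nondecreasing in $p$. For disjoint $A$ and $A'$, Fubini's theorem gives $M^A_pM^{A'}_p=M_p^{A\cup A'}$, and Minkowski's integral inequality gives
\begin{equation}\label{mink}
M^A_aM^{A'}_bG\le M^{A'}_bM^A_aG,\qquad a\ge b>0.
\end{equation}

\subsection{A criterion for $\BL(K)$}

Given $K\ge1$, consider the following condition on $\mu$.
\begin{itemize}
\item[$(\mathrm C_K)$] For all $n\ge2$, $a>b>0$ and $G(z)=f(z_1+\dots+z_n)$ with $f$ bounded and measurable,
\[
M^1_aM_b^{[n]\setminus\{1\}}G\le M^{[n]}_cG,\qquad c=\frac{Ka+(n-1)b}{n}.
\]
\end{itemize}

\begin{prop}\label{pcrit}
Condition $(\mathrm C_K)$ implies $\BL(K)$.
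\end{prop}

Let $Q$ be a probability measure whose density with respect to $\mu^n$ is bounded and bounded away from zero. Let $Q_i(\,\cdot\mid z_1,\dots,z_{i-1})$ be the conditional law of $z_i$ under $Q$, and put
\[
H_i(Q)=\int H\bigl(Q_i(\,\cdot\mid z_1,\dots,z_{i-1})\bigm|\mu\bigr)\,dQ.
\]
Then $H_i(Q)\ge0$ and $\sum_iH_i(Q)=H(Q\mid\mu^n)$. The number $H_i(Q)$ is the cost of controlling the $i$th step. It plays the role of $\frac12\E\int_{i-1}^i|v_s|^2ds$ in the Bou\'e--Dupuis formula. The next lemma, in which early costs are discounted, is our substitute for the time change in \cite{hw}.

\begin{lem}\label{lent}
Assume $(\mathrm C_K)$. Let $\cP$ be a block system in $[n]$, and let $G$ be a bounded measurable function of the sums $\sum_{i\in A}z_i$, $A\in\cP$. If $x_1\ge\dots\ge x_n>0$, then
\[
\int G\,dQ\le\log\int e^G\,d\mu^n+K\sum_{i=1}^n\frac{(\Pi_\cP x)_i}{x_i}H_i(Q).
\]
\end{lem}

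We first deduce the proposition. The point is to reveal the steps in the order given by a Perron--Frobenius vector.

\begin{proof}[Proof of Proposition~\ref{pcrit}]
The matrix $K\sum_jc_j\Pi_{\cP_j}$ is symmetric with nonnegative entries, so it is a direct sum of irreducible matrices and zero matrices. By \eqref{spec}, its eigenvalues are at most $1$. Applying the Perron--Frobenius theorem to each summand, we obtain $x\in(0,\infty)^n$ with
\[
K\sum_jc_j(\Pi_{\cP_j}x)_i\le x_i,\qquad i\in[n].
\]
Since the steps are exchangeable, we may relabel them so that $x_1\ge\dots\ge x_n$.

Write $f_j(S_{\cP_j})=G_j(\xi_1,\dots,\xi_n)$. Apply Lemma~\ref{lent} to each $G_j$, multiply by $c_j$ and sum. This gives
\[
\int\sum_jc_jG_j\,dQ\le\sum_jc_j\log\int e^{G_j}d\mu^n+H(Q\mid\mu^n).
\]
Taking $dQ$ proportional to $\exp(\sum_jc_jG_j)\,d\mu^n$, we obtain \eqref{bl}.
\end{proof}

Lemma~\ref{lent} rests on a comparison of iterated norms. Let $U$ be the union of the blocks of $\cP$, and let $p_l>0$ for $l\in U$. For $1\le i\le n+1$, denote by $L_i$ the composition of the operators $M^l_{p_l}$ over $l\in U$ with $l\ge i$, where $l$ increases from left to right. An empty composition is the identity.

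\begin{lem}\label{lpool}
Assume $(\mathrm C_K)$, and let $G$ be as in Lemma~\ref{lent}. Suppose that, on each block, $l\mapsto p_l$ is nonincreasing and has mean $1/K$. Then $L_1G\le\log\int e^Gd\mu^n$.
\end{lem}

\begin{proof}
For $A\in\cP$, put $A_i=\{l\in A:l\ge i\}$ and, if $A_i\ne\emptyset$,
\[
b(A,i)=\frac K{|A_i|}\sum_{l\in A_i}p_l.
\]
Let $T_i$ be the composition of the operators $M^{A_i}_{b(A,i)}$ over these blocks, arranged so that the exponents are nondecreasing from left to right. By \eqref{mink}, $T_i$ dominates the composition of the same operators in any other order. Since $T_1=M_1^U$, it suffices to prove $L_iG\le T_iG$ by downward induction on $i$.

Both sides equal $G$ for $i=n+1$, and neither changes at an index $i\notin U$. So let $i\in A\in\cP$. We must show that
\begin{equation}\label{step}
M^i_{p_i}T_{i+1}G\le T_iG.
\end{equation}
If $A_{i+1}=\emptyset$, this follows by raising $p_i$ to $Kp_i=b(A,i)$ and reordering.

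Otherwise, set $b=b(A,i+1)$ and $c=b(A,i)$. Then
\[
c=\frac{Kp_i+(|A_i|-1)b}{|A_i|}\ge b,
\]
because $p_l$ is nonincreasing on $A$. Write $T_{i+1}=T'M^{A_{i+1}}_bT''$ and put $a=\max\{p_i,b\}$. Every exponent in $T'$ is at most $b\le a$, so \eqref{mink} yields
\[
M^i_{p_i}T_{i+1}G\le M^i_aT'M^{A_{i+1}}_bT''G\le T'M^i_aM^{A_{i+1}}_bT''G.
\]
The operator $T''$ integrates only variables of other blocks. Hence, with the remaining variables fixed, $T''G$ depends on $(z_l)_{l\in A_i}$ only through their sum. It follows that
\[
M^i_aM^{A_{i+1}}_bT''G\le M^{A_i}_cT''G.
\]
Indeed, this is $(\mathrm C_K)$ if $a=p_i>b$, and it follows from $b\le c$ if $a=b$. Finally, $T'M^{A_i}_cT''G\le T_iG$ by reordering, which proves \eqref{step}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lent}]
The numbers $p_i=x_i/\{K(\Pi_\cP x)_i\}$, $i\in U$, satisfy the hypothesis of Lemma~\ref{lpool}. The function $L_{i+1}G$ depends only on $z_1,\dots,z_i$. Applying \eqref{gibbs} to the conditional law of $z_i$, we get
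\[
\int L_{i+1}G\,dQ\le\int L_iG\,dQ+\frac{H_i(Q)}{p_i},\qquad i\in U,
\]
while $L_{i+1}=L_i$ for $i\notin U$. Therefore $\int G\,dQ\le L_1G+\sum_{i\in U}H_i(Q)/p_i$, and Lemma~\ref{lpool} completes the proof.
\end{proof}

\subsection{Equivalence of the conditions}

\begin{prop}\label{peq}
Conditions {\rm(i)}, {\rm(ii)} and {\rm(iii)} are equivalent, and they imply \eqref{ehc}.
\end{prop}

\begin{proof}
Substituting $F=e^{bf}$ and $2p-1=a/b$, we see that (i) is equivalent to
\begin{equation}\label{two}
M^1_aM^2_bG\le M^1_{(a+b)/2}M^2_{(a+b)/2}G,\qquad a\ge b>0,
\end{equation}
for all $G=f(z_1+z_2)$ with $f$ bounded and measurable.

Assume (i), and let $G$, $a$, $b$, $c$ be as in $(\mathrm C_1)$. Start from $(p_1,\dots,p_n)=(a,b,\dots,b)$, and repeatedly replace two neighboring entries with the largest gap by their mean. The vector remains nonincreasing with mean $c$. By \eqref{two}, applied with the earlier variables fixed, the number $M^1_{p_1}\cdots M^n_{p_n}G$ does not decrease.

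Averaging across a gap $g$ lowers $\sum_ip_i^2$ by $g^2/2$. Hence the largest gap tends to $0$, and $p_1\to c$. At every stage,
\[
M^1_aM_b^{[n]\setminus\{1\}}G\le M^1_{p_1}\cdots M^n_{p_n}G\le M^{[n]}_{p_1}G.
\]
In the limit we obtain $(\mathrm C_1)$, and (iii) follows from Proposition~\ref{pcrit}.

Assume (iii), and take $\cP_1=\{[m]\}$ and $\cP_2=\{[n]\}$. The two projections are onto unit vectors with inner product $\sqrt t$. For $c_1,c_2\in(0,1)$ and $K=1$, condition \eqref{spec} therefore reads
\[
(1-c_1)(1-c_2)\ge tc_1c_2.
\]
With $c_1=1-1/q$ and $c_2=1/p$, this is $p-1\ge t(q-1)$. As $\E[F(S_n)\mid\cF_m]$ is a function of $S_m$, inequality \eqref{blp} and duality give (ii). Condition (i) is the case $m=1$, $n=2$ of (ii).

Finally, \eqref{nel} for $F=e^{f/p}$ reads
\[
\frac pq\log\E\Bigl[\exp\Bigl\{\frac qp\cdot p\log\E\bigl[e^{f(S_n)/p}\bigm|\cF_m\bigr]\Bigr\}\Bigr]\le\log\E\bigl[e^{f(S_n)}\bigr].
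\]
As $p\to\infty$ we have $p/q\to t$, and \eqref{ehc} follows by bounded convergence.
\end{proof}

\subsection{Rademacher sums}

The following proposition completes the proof of Theorem~\ref{t1}.

\begin{prop}\label{prad}
Every $\mu\in\cR$ satisfies {\rm(i)}.
\end{prop}

For a function $u\ge0$, put $\bar u_n=n^{-1}\sum_{i=1}^nu(\xi_i)$. Exchangeability and H\"older's inequality give
\begin{equation}\label{sym}
\E[u(\xi_1)F(S_n)]=\E[\bar u_nF(S_n)]\le\|\bar u_n\|_s\|F(S_n)\|_p,\qquad s=\frac p{p-1}.
\end{equation}

\begin{lem}[cf.\ \cite{nw}]\label{lcoin}
The uniform law on two points satisfies {\rm(i)}.
\end{lem}

\begin{proof}
Let $r$ and $s$ be the conjugate exponents of $2p-1$ and $p$, so that $s=2r-1$. By \eqref{sym} and duality, it suffices to show $\|\bar u_2\|_s\le\|u\|_r$ for $u>0$. We may assume that $u$ takes the values $e^{\pm y}$ with $y\ge0$. The claim is then
\[
g(y):=\frac{\cosh(sy)+(\cosh y)^s}{(\cosh ry)^{s/r}}\le2.
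\]
We have $g(0)=2$ and
\[
g'(y)=\frac{s\bigl\{\sinh((s-r)y)-(\cosh y)^{s-1}\sinh((r-1)y)\bigr\}}{(\cosh ry)^{1+s/r}},
\]
which is nonpositive because $s-r=r-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prad}]
Point masses satisfy (i) trivially. By Lemma~\ref{lcoin}, it remains to show that (i) is preserved by convolution and by weak limits.

For convolution, we use the usual tensorization by Minkowski's inequality. Let $\mu'$ and $\mu''$ satisfy (i), and take $G=f(z'_1+z''_1+z'_2+z''_2)$. Write $J^i_p$ for the operator integrating $z_i'$ against $\mu'$, and $N^i_p$ for the one integrating $z_i''$ against $\mu''$. With $c=(a+b)/2$, we obtain from \eqref{mink} and two uses of \eqref{two} that
\[
J^1_aN^1_aJ^2_bN^2_bG\le J^1_aJ^2_bN^1_aN^2_bG\le J^1_aJ^2_bN^1_cN^2_cG\le J^1_cJ^2_cN^1_cN^2_cG.
\]
This is \eqref{two} for $\mu'*\mu''$.

For weak limits, let $r$ be conjugate to $2p-1$, and write (i) as
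\[
\E[u(\xi_1)F(S_2)]\le\|u(\xi_1)\|_r\|F(S_2)\|_p,\qquad u,F\ge0.
\]
For bounded continuous $u$ and $F$, this passes to weak limits of $\mu$. It then extends to bounded measurable functions by Lusin's theorem, and to all nonnegative ones by monotone convergence.
\end{proof}

\section{Proof of Theorem~\ref{t2}}\label{s3}

The hypothesis passes to the walk with steps $\langle\theta,\xi_i\rangle$, so we assume $d=1$. It says that
\begin{equation}\label{abc}
M_a^{[m]}M_b^{[n]\setminus[m]}G\le M_c^{[n]}G,\qquad G=f(z_1+\dots+z_n),
\end{equation}
for all bounded measurable $f$, where $(a,b,c)$ is $(1/t,0,1)$ or $(q,1,p)$. In both cases $a>b\ge0$ and $c=ta+(1-t)b$.

\begin{lem}\label{lmom}
Under \eqref{abc}, $\mu$ has moments of all orders.
\end{lem}

\begin{proof}
We may assume that $\tau(x):=\pr(|\xi_1|>x)>0$ for all $x$. Fix $\rho\in(c/a,1)$, and let $x>0$ be so large that $\pr(|S_n-\xi_1|\le x)\ge\rho$. Take $f(y)=\lambda\mathbf 1_{\{|y|>nx\}}$, where $e^{c\lambda}=1/\tau(x)$.

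Since $\pr(|S_n|>nx)\le n\tau(x)$, the right-hand side of \eqref{abc} is at most $c^{-1}\log(n+1)$. The left-hand side is at least $M^1_aM_0^{[n]\setminus\{1\}}G$, and $\E[f(S_n)\mid\cF_1]\ge\rho\lambda$ on $\{|\xi_1|>(n+1)x\}$. Hence
\[
\tau((n+1)x)\le(n+1)^{a/c}\,\tau(x)^{a\rho/c}.
\]
As $a\rho/c>1$, the ratio $\tau((n+1)x)/\tau(x)$ tends to $0$. Thus $\tau$ decays faster than every power.
\end{proof}

Translating the steps, we assume $\E[\xi_1]=0$. Let $\kappa_j$ be the cumulants of $\xi_1$, and write
\[
X=S_m,\quad Y=S_n-S_m,\quad S=S_n,\quad D=X-tS,\quad\psi=\E[D^2\mid S].
\]
Exchangeability gives $\E[D\mid S]=0$.

\begin{prop}\label{pcum}
Under \eqref{abc}, we have $\kappa_3=0$ and
\begin{equation}\label{cum}
(a-b)\Var(\psi)\le-\tfrac13nt^2(1-t)(a+b+c)\,\kappa_4.
\end{equation}
\end{prop}

\begin{proof}
Let $h$ be a bounded measurable function of $S$, and let $\chi(y)=\max\{-1,\min\{y,1\}\}$. We test \eqref{abc} with $f(S)=\chi(\ve S)+\ve^2h$, which is bounded by $2$ for small $\ve>0$. Below, $O(\ve^j)$ denotes a random variable whose $L^r$-norm is $O(\ve^j)$ for every finite $r$. Since $|\chi(y)-y|\le|y|^5$, Lemma~\ref{lmom} gives $f(S)=\ve S+\ve^2h+O(\ve^5)$.

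If $|Z|\le2$, Taylor's theorem gives
\begin{equation}\label{taylor}
\Bigl|\frac1b\log\E[e^{bZ}]-\sum_{j=1}^4\frac{b^{j-1}}{j!}\kappa_j(Z)\Bigr|\le C_b\,\E[|Z|^5],
\end{equation}
where $\kappa_j(Z)$ are the cumulants of $Z$ and the first term is read as $\E[Z]$ for $b=0$. Indeed, the remainder is a multiple of a fifth cumulant under a tilted law with density at most $e^{4b}$.

Applying \eqref{taylor} conditionally on $X$, we find that the inner operator in \eqref{abc} produces
\begin{align*}
&\ve X+\ve^2\Bigl\{\E[h\mid X]+\frac b2\kappa_2(Y)\Bigr\}+\ve^3\Bigl\{b\,\E[Yh\mid X]+\frac{b^2}6\kappa_3(Y)\Bigr\}\\
&\quad+\ve^4\Bigl\{\frac b2\Var(h\mid X)+\frac{b^2}2\Cov(Y^2,h\mid X)+\frac{b^3}{24}\kappa_4(Y)\Bigr\}+O(\ve^5).
\end{align*}
This variable is again bounded by $2$, so \eqref{taylor} applies to it with $a$ in place of $b$. Put $\delta=a-b$ and note that $aX+bY=cS+\delta D$. The left-hand side of \eqref{abc} then equals
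\begin{align*}
&\ve^2\Bigl\{\E[h]+\frac{cn}2\kappa_2\Bigr\}+\ve^3\Bigl\{c\,\E[Sh]+\frac{n(ta^2+(1-t)b^2)}6\kappa_3\Bigr\}\\
&\quad+\ve^4R(a,b)+O(\ve^5),
\end{align*}
where
\begin{align*}
R(a,b)={}&\frac b2\Var(h)+\frac{a-b}2\Var(\E[h\mid X])\\
&+\frac12\Cov\bigl((aX+bY)^2,h\bigr)+\frac{n(ta^3+(1-t)b^3)}{24}\kappa_4.
\end{align*}
The right-hand side of \eqref{abc} has the same expansion with $(c,c)$ in place of $(a,b)$.

The terms of order $\ve^2$ agree. Since $ta^2+(1-t)b^2>c^2$, the terms of order $\ve^3$ give $\kappa_3\le0$. The same argument for $-\xi_i$ gives $\kappa_3=0$. Consequently $R(a,b)\le R(c,c)$. Now
\[
c-b=t\delta,\qquad ta^3+(1-t)b^3-c^3=t(1-t)\delta^2(a+b+c),
\]
and $\E[(aX+bY)^2\mid S]=c^2S^2+\delta^2\psi$. Dropping the nonnegative term involving $\Var(\E[h\mid X])$ and dividing by $\delta/2$, we obtain
\[
\delta\Cov(\psi,h)-t\Var(h)\le-\tfrac1{12}\delta nt(1-t)(a+b+c)\kappa_4.
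\]
This extends to square-integrable functions $h$ of $S$. The choice $h=\delta\psi/(2t)$ gives \eqref{cum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By Lemma~\ref{lmom} and Proposition~\ref{pcum}, only the case $\kappa_4=0$ remains. Then $\psi$ is constant, and we conclude by the classical argument of Lukacs \cite{luk}.

Let $\ell$ be the logarithm of the characteristic function of $\xi_1$ near $0$. For small $y$ and $w$,
\[
\E[e^{iyS+iwD}]=\exp\{m\ell(y+(1-t)w)+(n-m)\ell(y-tw)\}.
\]
Differentiating twice at $w=0$ gives
\[
\psi\,e^{n\ell(y)}=\E[D^2e^{iyS}]=-nt(1-t)\ell''(y)e^{n\ell(y)}.
\]
So $\ell''$ is constant near $0$, and all cumulants of order at least three vanish. Since Gaussian laws are determined by their moments, $\xi_1$ is Gaussian.
\end{proof}

\section{Proof of Theorem~\ref{t3}}\label{s4}

In this section $\mu$ is finitely supported with smallest atom $\alpha\le1/2$, and $k=k(\alpha)$.

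\subsection{Upper bound}

By Proposition~\ref{pcrit}, the first assertion of the theorem follows from

\begin{prop}\label{pup}
The law $\mu$ satisfies $(\mathrm C_{2k})$.
\end{prop}

We use the inequality of Kearns and Saul \cite{ks}; see \cite{bk} for a proof. It states that, if $\eta$ is a centered Bernoulli variable with parameter $\beta\in(0,1)$, then
\begin{equation}\label{ks}
\log\E[e^{y\eta}]\le\tfrac12k(\beta)\beta(1-\beta)y^2,\qquad y\in\R.
\end{equation}
Note that $1\le k(\beta)\le k$ for $\alpha\le\beta\le1-\alpha$.

\begin{lem}\label{ldiv}
Let $h$ be a probability density with respect to $\mu$, and put $H(h)=\int h\log h\,d\mu$. Then, for $q>1$,
\[
\Var_\mu(h)\le2kH(h),\qquad\log\|h\|_q\le(kq-1)H(h).
\]
\end{lem}

\begin{proof}
We first reduce to two-valued $h$, as in \cite[Appendix]{ds}. For either inequality, let $h$ maximize the left-hand side minus the right-hand side over the compact set of densities. Then $h>0$. Otherwise, replacing $h$ by $(1-\ve)h+\ve$ would lower $H$ by an amount of order $\ve\log(1/\ve)$ and change the left-hand side by only $O(\ve)$.

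The Lagrange condition says that $h-k\log h$, respectively $h^{q-1}/\|h\|_q^q-(kq-1)\log h$, is constant on the support of $\mu$. Both are strictly convex functions of $\log h$, so $h$ takes at most two values.

The case of constant $h$ is trivial. Otherwise $h=e^{x\eta-\Lambda(x)}$ for some $x>0$, where $\eta$ is the centered indicator of a set of mass $\beta\in[\alpha,1-\alpha]$ and $\Lambda(y)=\log\int e^{y\eta}d\mu$. Put $\sigma^2=\beta(1-\beta)$. By \eqref{gibbs} and \eqref{ks},
\[
H(h)\ge\sup_y\Bigl\{y\int h\eta\,d\mu-\frac{k\sigma^2y^2}2\Bigr\}=\frac{(\int h\eta\,d\mu)^2}{2k\sigma^2}=\frac{\Var_\mu(h)}{2k},
\]
where the last equality holds because $h$ is affine in $\eta$. This is the first inequality.

For the second, let $\phi(y)=\Lambda(y)/y$. This function is smooth, with $\phi(0)=0$ and $\phi'(0)=\sigma^2/2$. We have $H(h)=x^2\phi'(x)\ge0$ and $\log\|h\|_q=x\{\phi(qx)-\phi(x)\}$, so the claim is
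\begin{equation}\label{phi}
\phi(qx)-\phi(x)\le(kq-1)x\phi'(x).
\end{equation}
Now
\[
y^3\phi''(y)=\int_0^yw^2\Lambda'''(w)\,dw,\qquad\Lambda'''(w)=\beta_w(1-\beta_w)(1-2\beta_w),
\]
where $\beta_w=\beta e^w/(1-\beta+\beta e^w)$ increases with $w$. Hence there is $x_0\in[0,\infty]$ such that $\phi$ is convex on $(0,x_0)$ and concave on $(x_0,\infty)$.

If $x\ge x_0$, then \eqref{phi} follows from concavity and $k\ge1$. If $x<x_0$, then $\phi(x)\ge x\phi'(0)$ and $\phi'(x)\ge\phi'(0)$, while $\phi(qx)\le kqx\phi'(0)$ by \eqref{ks}. These three bounds give \eqref{phi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pup}]
With $F=e^{bf}$ and $q=a/b$, the claim is
\[
\|\E[F(S_n)\mid\cF_1]\|_q\le\|F(S_n)\|_p,\qquad p=1+\frac{2kq-1}n.
\]
The conjugate exponents of $q$ and $p$ are $r=q/(q-1)$ and $s=1+n/(2kq-1)$. By \eqref{sym} and duality, it suffices to prove $\|\bar u_n\|_s\le\|u\|_r$ for $u>0$ with $\int u\,d\mu=1$.

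Suppose $s\le2$. Jensen's inequality under $\bar u_n\,d\pr$ gives
\[
\E[\bar u_n^s]\le\bigl(\E[\bar u_n^2]\bigr)^{s-1}=\bigl(1+n^{-1}\Var_\mu(u)\bigr)^{s-1}.
\]
Using Lemma~\ref{ldiv}, and then Jensen's inequality under $u\,d\mu$, we get
\[
\log\|\bar u_n\|_s\le\frac{\Var_\mu(u)}{2kq-1+n}\le\frac{H(u)}q\le\log\|u\|_r.
\]

Suppose $s>2$. Then $n/s\ge n/\{2(s-1)\}\ge kq-1$. Let $Q$ have density proportional to $\bar u_n^s$ with respect to $\mu^n$, and let $h\,d\mu$ be its common one-step marginal. Since $\mu^n$ is a product measure, $H(Q\mid\mu^n)\ge nH(h)$. By the inequalities of Jensen and H\"older,
\begin{align*}
\log\|\bar u_n\|_s&=\int\log\bar u_n\,dQ-\frac1sH(Q\mid\mu^n)\\
&\le\log\int uh\,d\mu-\frac nsH(h)\\
&\le\log\|u\|_r+\log\|h\|_q-(kq-1)H(h).
\end{align*}
By Lemma~\ref{ldiv}, this is at most $\log\|u\|_r$.
\end{proof}

\subsection{Lower bound}

\begin{prop}\label{plow}
Suppose that $\mu$ satisfies $\BL(K)$. For $\theta\in\R^d$, let $\eta_i=\langle\theta,\xi_i-\E[\xi_i]\rangle$ and $\Lambda(y)=\log\E[e^{y\eta_1}]$. Then
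\[
\Lambda(y)\le\tfrac12K\Var(\eta_1)y^2,\qquad y\in\R.
\]
\end{prop}

\begin{proof}
Take sets $A_1,\dots,A_N$ of size $l\ge2$, any two of which intersect in $\{1\}$. The Gram matrix of their normalized indicators has largest eigenvalue $1+(N-1)/l$. So \eqref{spec} holds for $\cP_j=\{A_j\}$ with the common weight $c$ given by $1/c=K(1+(N-1)/l)$.

Apply \eqref{bl} to $f_j=(cN)^{-1}y\sum_{i\in A_j}\eta_i$. As $\Lambda\ge0$, the left-hand side is at least $\Lambda(y)$. Hence
\[
\Lambda(y)\le cNl\,\Lambda\Bigl(\frac y{cN}\Bigr)\xrightarrow[N\to\infty]{}\frac{l^2}K\Lambda\Bigl(\frac{Ky}l\Bigr).
\]
Letting $l\to\infty$ proves the claim.
\end{proof}

If $\mu$ has two atoms, choose $\theta$ so that $\eta_1$ is the centered indicator of the smaller one. For $\alpha<1/2$ and $L=\log((1-\alpha)/\alpha)$, we have $\Lambda(2L)=(1-2\alpha)L$, and Proposition~\ref{plow} gives $K\ge k(\alpha)$. The case $\alpha=1/2$ is trivial. This completes the proof of Theorem~\ref{t3}.

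\begin{proof}[Proof of Corollary~\ref{c1}]
(1) The steps on $\Z$ and $\Z^2$ have the laws of $\ve_1$ and $\frac12\ve_1(1,1)+\frac12\ve_2(1,-1)$, so Theorem~\ref{t1} applies. For $d\ge3$, the first coordinate of a step is not Gaussian, and its fourth cumulant is $(d-3)/d^2\ge0$. Thus Theorem~\ref{t2} rules out \eqref{ehc} and \eqref{nel}.

The upper bound on $K$ follows from Theorem~\ref{t3} with $\alpha=1/(2d)$, since $2\sinh L\le e^L$. For the lower bound, the first coordinate has variance $1/d$ and satisfies $\Lambda(y)\ge y-\log(2d)$. Take $y=2\log(2d)$ in Proposition~\ref{plow}.

(2) Write $t=m/n$, and apply Theorem~\ref{t2} to the increments over intervals of length $1/n$. The fourth cumulant of an infinitely divisible law on $\R$ is the fourth moment of its L\'evy measure, and so is nonnegative. Hence every linear functional of an increment is Gaussian, and so is the process.
\end{proof}

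\section{Applications to relative entropy}\label{s5}

Our first application is an entropic form of Hardy's inequality. For a probability measure $Q$ on $(\R^d)^n$, let $\nu_m$ be the law of $z_1+\dots+z_m$ under $Q$. Thus $\nu_m$ is the law at time $m$ of an arbitrarily controlled walk.

\begin{prop}\label{phardy}
Suppose that $\mu\in\cR$ is not a point mass, and let $w_1,\dots,w_n>0$. Then
\begin{equation}\label{ehardy}
\sum_{m=1}^nmw_mH(\nu_m\mid\mu^{*m})\le H(Q\mid\mu^n)\qquad\text{for all }Q
\end{equation}
if and only if
\begin{equation}\label{hardy}
\sum_{m=1}^nw_m(x_1+\dots+x_m)^2\le\sum_{m=1}^nx_m^2\qquad\text{for all }x\in\R^n.
\end{equation}
In particular,
\begin{equation}\label{four}
\sum_{m=1}^n\frac1mH(\nu_m\mid\mu^{*m})\le4H(Q\mid\mu^n),
\end{equation}
and $4$ is the best constant independent of $n$.
\end{prop}

\begin{proof}
Take $\cP_m=\{[m]\}$ and $c_m=mw_m$. Then \eqref{hardy} is \eqref{spec} with $K=1$. By \eqref{gibbs}, both \eqref{bl} and \eqref{ehardy} are equivalent to
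\[
\sum_mc_m\Bigl\{\int f_m\,d\nu_m-\log\int e^{f_m}d\mu^{*m}\Bigr\}\le H(Q\mid\mu^n)
\]
for all $Q$ and all bounded measurable $f_m$; this is the duality of \cite{cc}. The equivalence now follows from Theorem~\ref{t1} and Remark~\ref{r1}(1), the variance being finite by Theorem~\ref{t2}. Hardy's classical inequality \cite[Theorem~326]{hlp} says that \eqref{hardy} holds for $w_m=1/(Cm^2)$ and all $n$ exactly when $C\ge4$.
\end{proof}

Shearer's lemma gives \eqref{four} only with the constant $\sum_{m\le n}1/m$. For an arbitrary finitely supported $\mu$ with smallest atom $\alpha\le1/2$, the same proof and Theorem~\ref{t3} give it with the constant $8k(\alpha)$.

Inequality \eqref{hw} originally concerned the Ornstein--Uhlenbeck semigroup, and we end with its discrete relative. Let $n\ge2$ balls lie in two urns. At each step, a uniformly chosen ball is placed in a uniformly chosen urn. Let $P$ be the transition operator of the number of balls in the first urn, and let $\pi$ be its stationary binomial law.

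\begin{prop}\label{pehr}
If $p-1=(1-1/n)^2(q-1)>0$, then $\|PF\|_{L^q(\pi)}\le\|F\|_{L^p(\pi)}$ for every $F$. Moreover, for every law $\nu$ on $\{0,\dots,n\}$,
\[
H(\nu P\mid\pi)\le\Bigl(1-\frac1n\Bigr)^2H(\nu\mid\pi).
\]
The factor $(1-1/n)^2$ is optimal in both statements.
\end{prop}

\begin{proof}
Let $\mu$ be uniform on $\{0,1\}$, put $t=1-1/n$, and define $T$ by $TF(S_{n-1})=\E[F(S_n)\mid\cF_{n-1}]$. Its adjoint $T^*$ is the conditional expectation given $S_n$, and $P=T^*T$ by exchangeability.

Choose $r$ with $p-1=t(r-1)$, so that $r-1=t(q-1)$. By Theorem~\ref{t1}, $T$ is a contraction from $L^p$ to $L^r$. The conjugate exponents satisfy $q'-1=t(r'-1)$, so $T$ is also a contraction from $L^{q'}$ to $L^{r'}$. Hence $T^*$ is a contraction from $L^r$ to $L^q$, and the first statement follows.

By \cite[Theorem~1]{sal}, a measure-preserving Markov kernel that is a contraction from $L^p$ to $L^q$ contracts relative entropy by the factor $p/q$. Letting $q\to\infty$ gives the second statement.

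Finally, $g(y)=y-n/2$ satisfies $Pg=tg$. Expanding the two inequalities to second order at $F=1+\ve g$ and $d\nu=(1+\ve g)\,d\pi$ shows that $t^2$ cannot be lowered.
\end{proof}

\begin{thebibliography}{99}

\bibitem{be} D.~Bakry, M.~\'Emery, Diffusions hypercontractives, in: S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math.\ 1123, Springer, Berlin, 1985, pp.~177--206.

\bibitem{bk} D.~Berend, A.~Kontorovich, On the concentration of the missing mass, Electron.\ Commun.\ Probab.\ {\bf 18} (2013), no.~3.

\bibitem{bd} M.~Bou\'e, P.~Dupuis, A variational representation for certain functionals of Brownian motion, Ann.\ Probab.\ {\bf 26} (1998), 1641--1659.

\bibitem{cc} E.A.~Carlen, D.~Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, Geom.\ Funct.\ Anal.\ {\bf 19} (2009), 373--405.

\bibitem{cdp} W.-K.~Chen, N.~Dafnis, G.~Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, Adv.\ Math.\ {\bf 280} (2015), 643--689; arXiv:1306.2410.

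\bibitem{dks} A.~Dembo, A.~Kagan, L.A.~Shepp, Remarks on the maximum correlation coefficient, Bernoulli {\bf 7} (2001), 343--350.

\bibitem{ds} P.~Diaconis, L.~Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, Ann.\ Appl.\ Probab.\ {\bf 6} (1996), 695--750.

\bibitem{de} P.~Dupuis, R.S.~Ellis, A Weak Convergence Approach to the Theory of Large Deviations, Wiley, New York, 1997.

\bibitem{fin} H.~Finner, A generalization of H\"older's inequality and some probability inequalities, Ann.\ Probab.\ {\bf 20} (1992), 1893--1901.

\bibitem{hlp} G.H.~Hardy, J.E.~Littlewood, G.~P\'olya, Inequalities, 2nd ed., Cambridge Univ.\ Press, Cambridge, 1952.

\bibitem{hw} Y.~Hariya, S.~Watanabe, The Bou\'e--Dupuis formula and the exponential hypercontractivity in the Gaussian space, arXiv:2110.14852 (2021).

\bibitem{kn} S.~Kamath, C.~Nair, The strong data processing constant for sums of i.i.d.\ random variables, in: Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory, 2015.

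\bibitem{ks} M.~Kearns, L.~Saul, Large deviation methods for approximate probabilistic inference, in: Proc.\ 14th Conf.\ on Uncertainty in Artificial Intelligence, 1998, pp.~311--319.

\bibitem{leh} J.~Lehec, Representation formula for the entropy and functional inequalities, Ann.\ Inst.\ Henri Poincar\'e Probab.\ Stat.\ {\bf 49} (2013), 885--899.

\bibitem{luk} E.~Lukacs, A characterization of the normal distribution, Ann.\ Math.\ Statist.\ {\bf 13} (1942), 91--93.

\bibitem{nw} C.~Nair, Y.N.~Wang, Evaluating hypercontractivity parameters using information measures, in: Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory, 2016.

\bibitem{nel} E.~Nelson, The free Markoff field, J.\ Funct.\ Anal.\ {\bf 12} (1973), 211--227.

\bibitem{sal} J.~Salez, Hyper-contractivity and entropy decay in discrete time, arXiv:2602.17305 (2026).

\end{thebibliography}

\end{document}
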